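\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\Ac}{\mathsf{Ac}}
\newcommand{\pos}{\mathsf{V}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\CK}{\mathsf{C}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\CGS}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\langCK}{\mathcal{L}^{\mathsf{C}}}
\newcommand{\red}{\mathsf{r}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\kd}{\mathsf{kd}}
\newcommand{\acc}{\trianglelefteq}
\newcommand{\AEXP}{\mathrm{AEXP(poly)}}

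\title{The Limits of Model Checking\\ Truthful Knowledge of Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sierra Miranda and Studer describe higher-order knowledge of strategies by information perspectives, which are sets of words over the agents. They decide model checking without common knowledge by cutting perspectives off at a bounded length, and they ask whether this remains possible when only truthful (suffix-closed) perspectives are admitted. We show that it does for two agents and fails for three or more. In this truthful semantics, two perspectives are logically equivalent exactly when they have the same closure under a variant of the subword order. For at least three agents and perspectives from a full trio of languages, model checking with common knowledge is decidable if and only if the trio has computable downward closures. For at least three agents and context-free perspectives it is $\AEXP$-complete, whereas in the original semantics it is undecidable on the same inputs.
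\end{abstract}

\section{Introduction}

What an agent learns by watching others depends on what it knows about their strategies. A logic for strategic reasoning therefore has to say who knows whose strategy. Belardinelli et al.~\cite{BKL} do so by giving each agent a set of agents about whose strategies it is informed. Sierra Miranda and Studer~\cite{SS} extend this to higher orders. In their model, a state carries a set $\I$ of words over the agents, its \emph{information perspective}, and $abc\in\I$ records that $a$ knows $b$ to be informed of $c$'s strategy.

Since knowledge is factive, $abc\in\I$ ought to entail $bc\in\I$. Perspectives that are closed under suffixes are accordingly called \emph{truthful}. In the semantics of~\cite{SS}, which we call \emph{unrestricted}, agents also consider states with other perspectives possible. There, a formula of knowledge depth $d$ without common knowledge depends only on the words of length at most $d+2$ \cite[Lemma~31]{SS}. This makes model checking decidable for such formulas \cite[Corollary~32]{SS}. Sierra Miranda and Studer ask whether their argument can be adapted when every state has to be truthful. We call that variant the \emph{truthful semantics}.

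The closest earlier work on factive higher-order knowledge is by Parikh and Krasucki~\cite{PK}. They consider the strings of knowledge and common knowledge operators that can be prefixed to a given fact so that it remains true. These strings form a set closed under subwords, which is regular by Higman's lemma~\cite{Higman}. We borrow this idea. In our setting, however, the set of words is part of the state. The modalities quantify over it, and it controls which strategies and histories are accessible. So we have to determine what arbitrary formulas can detect. We also rely on results about computing the downward closure of a language, that is, the set of its subwords~\cite{BLS,vL,Zetzsche}.

\textbf{Contribution.}
We answer the question of~\cite{SS} and determine how far model checking can be taken in the truthful semantics. With two agents, the bound $d+2$ remains valid. With three, no bound exists, even for one formula of depth~2 on one structure. Moreover, model checking that formula is undecidable if the perspective is given by a membership algorithm (Theorem~\ref{th:counter}).

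We then identify what replaces the bound. Two truthful perspectives are equivalent exactly when they have the same closure under deleting letters other than the last two (Theorem~\ref{th:equiv}). An explicit description of reachability (Lemma~\ref{l:reach}) shows that a formula depends on only finitely many properties of this closure, even if it contains common knowledge (Theorem~\ref{th:types}).

This gives an exact limit for decidability with at least three agents. Over a full trio of perspectives, model checking without common knowledge is decidable if and only if emptiness is. With common knowledge, it is decidable if and only if downward closures are computable (Theorem~\ref{th:frontier}). In particular, it is decidable for context-free perspectives, for which the unrestricted semantics is undecidable (Theorem~\ref{th:cf}). So imposing truthfulness destroys decidability for one kind of input and creates it for another.

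Finally, for at least three agents and context-free perspectives, the problem is complete for $\AEXP$, that is, for alternating exponential time with polynomially many alternations (Theorem~\ref{th:complexity}). The same class arises for epistemic strategy logic on succinctly presented systems~\cite{HMMT}. Our lower bound uses a fixed structure, a fixed state and no common knowledge. It holds in both semantics, so it also limits any improvement of the algorithm of~\cite{SS}.

\section{The model}

We recall the definitions of~\cite{SS}. Throughout, $\Ag$ is a fixed finite set of agents, and a \emph{group} is a non-empty subset of $\Ag$.

\begin{definition}
A \emph{concurrent game structure} $\CGS$ consists of finite non-empty sets $\Ac$ of actions and $\pos$ of positions, a transition function $\E:\pos\times\Ac^{\Ag}\to\pos$, a labelling of the positions by sets of atomic propositions, and for each agent $a$ an equivalence relation $\sim_a$ on positions and on actions.

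A \emph{history} of \emph{duration} $n$ is a sequence $\rho=v_0\alpha_1v_1\ldots\alpha_nv_n$ with $\alpha_i\in\Ac^\Ag$ and $\E(v_{i-1},\alpha_i)=v_i$. Its prefix of duration $i$ is $\rho_{\le i}$. We write $\rho\sim_a\rho'$ if the durations are equal and $\sim_a$ relates all corresponding positions and all corresponding actions.

A \emph{strategy} maps histories to actions, and an \emph{assignment} $\chi$ maps agents to strategies. The history $\rho$ is \emph{consistent with $\chi$ for} $A\subseteq\Ag$ if $\alpha_{i+1}(b)=\chi(b)(\rho_{\le i})$ for all $i<n$ and $b\in A$. If this holds for $A=\Ag$, we say that $\chi$ \emph{fits} $\rho$.
\end{definition}

If $\rho$ is consistent with $\chi$ for $A$, then we can make $\chi$ fit $\rho$ by changing only the strategies of agents outside $A$.

Unlike~\cite{SS}, we use $A^*$ for the set of all words over $A$. A word is \emph{reduced} if adjacent letters are distinct. The word $\red(w)$ arises from $w$ by contracting each maximal block of equal letters to one letter. We write $\Ag^{\ge2}$ for the set of reduced words of length at least~2.

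\begin{definition}
An \emph{(information) perspective} is a set $\I\subseteq\Ag^{\ge2}$. It is \emph{truthful} if it contains all suffixes of length at least 2 of its members. For an agent $a$, a word $u\in\Ag^*$ and a group $G$, let
\begin{gather*}
\I_a:=\{a\}\cup\{b\mid ab\in\I\},\qquad
\I[u]:=\{w\in\Ag^{\ge2}\mid \red(uw)\in\I\},\\
\I[G]:=\bigcap_{u\in G^*}\I[u].
\end{gather*}
\end{definition}

For a single letter $a$, this is the set $\I[a]$ of~\cite{SS}. All three operations are monotone in $\I$, and $\I[uv]=\I[u][v]$. The truthful perspective \emph{generated} by a subset of $\Ag^{\ge2}$ is the least one containing it.

\begin{definition}
A \emph{state} is a triple $Z=(\chi,\I,\rho)$ of an assignment, a perspective and a history. It is \emph{$a$-consistent} if $\rho$ is consistent with $\chi$ for $\I_a$. For $Z'=(\chi',\I',\rho')$, we write $Z\acc_aZ'$ if both states are $a$-consistent, $\chi$ and $\chi'$ agree on $\I_a$, $\I[a]\subseteq\I'$, and $\rho\sim_a\rho'$.
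\end{definition}

The language $\langCK$ is given by
\[
\phi::=p\mid\bot\mid\phi\to\phi\mid\X\phi\mid\K_a\phi\mid\CK_G\phi,
\]
and $\lang$ is its fragment without $\CK_G$. The \emph{depth} $\kd(\phi)$ is the maximal nesting of the operators $\K_a$ and $\CK_G$ in $\phi$.

\begin{definition}
In the \emph{unrestricted semantics}, all states are admitted. In the \emph{truthful semantics}, only states with a truthful perspective are admitted. In either case, $Z\acc_G^*Z'$ means that a non-empty path of steps $\acc_a$ with $a\in G$ leads from $Z$ to $Z'$ through admitted states. At an admitted state $Z=(\chi,\I,\rho)$, the Boolean connectives are classical, and
\begin{enumerate}
\item $p$ holds if it labels the last position of $\rho$;
\item $\X\phi$ holds if $\phi$ holds at $(\chi,\I,\rho')$, where $\rho'$ extends $\rho$ by the round in which each agent $b$ plays $\chi(b)(\rho)$;
\item $\K_a\phi$ holds if $\phi$ holds at all admitted $Z'$ with $Z\acc_aZ'$;
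\item $\CK_G\phi$ holds if $\phi$ holds at all admitted $Z'$ with $Z\acc_G^*Z'$.
\end{enumerate}
\end{definition}

The relation $\acc_a$ is transitive \cite[proof of Lemma~19]{SS}. Hence $\K_a$ and $\CK_{\{a\}}$ are interchangeable in both semantics. From now on we use the truthful semantics unless we say otherwise.

\section{First examples}

One structure $\B$ serves for all our examples and lower bounds. Its actions are $0$ and $1$, its positions are the elements of $\{0,1\}^\Ag$, and $\E(v,\alpha)=\alpha$. The proposition $p_x$ labels $v$ if $v(x)=1$. Every $\sim_x$ is the identity.

Let $o$ be the history of duration 0 at the all-zero position, and let $\chi_0$ be the assignment in which everybody always plays $0$. Every assignment fits $o$. Thus the $\acc_a$-successors of $(\chi,\I,o)$ are the states $(\chi',\I',o)$ such that $\chi'$ agrees with $\chi$ on $\I_a$ and $\I[a]\subseteq\I'$. For distinct agents $y,z$, let
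\[
\kappa_{yz}:=\K_y\X p_z\lor\K_y\X\lnot p_z .
\]

\begin{lemma}\label{l:test}
Consider an admitted state $(\chi,\I,o)$ of $\B$.
\begin{enumerate}
\item In both semantics, $\kappa_{yz}$ holds there if and only if $yz\in\I$.
\item In the unrestricted semantics, $\K_{x_1}\cdots\K_{x_k}\kappa_{yz}$ holds there if and only if $\red(x_1\cdots x_kyz)\in\I$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $yz\in\I$, then all $\acc_y$-successors give $z$ the same strategy. Otherwise both first actions of $z$ occur in successors with the truthful perspective $\Ag^{\ge2}$. The second claim follows by induction on $k$, because the stated condition is monotone in $\I$ and $\I[x_1]$ is the least perspective of a $\acc_{x_1}$-successor.
\end{proof}

\begin{example}
Let $a,b,c$ be distinct. In the unrestricted semantics, the state $(\chi_0,\{abc\},o)$ satisfies $\K_a\kappa_{bc}\land\lnot\kappa_{bc}$. It is a $\acc_a$-successor of $(\chi_0,\emptyset,o)$. So the schema $\K_a(\K_a\phi\to\phi)$ can fail even at a truthful state. In the truthful semantics the schema is valid, since $Z\acc_aZ$ for every truthful $a$-consistent $Z$.
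\end{example}

In the truthful semantics, a long word affects a shallow formula through its suffixes.

\begin{theorem}\label{th:counter}
Let $a,b,c$ be distinct agents and let $\phi_0:=\K_a\kappa_{bc}$.
\begin{enumerate}
\item For every $n\ge1$, there are finite truthful perspectives $\I$ and $\I'$ with the same words of length at most $n$ such that, in $\B$, the formula $\phi_0$ holds at $(\chi_0,\I,o)$ and fails at $(\chi_0,\I',o)$.
\item Given an algorithm that decides membership in a truthful perspective $\I$, it is undecidable whether $\phi_0$ holds at $(\chi_0,\I,o)$ in $\B$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\I$ contains a word $a(bc)^n$ with $n\ge1$, then so does $\I[a]$. Every truthful superset of $\I[a]$ then contains $bc$, so $\phi_0$ holds. If no word of $\I$ begins with $a$, then $\I[a]=\emptyset$. In this case $(\chi_0,\emptyset,o)$ is a $\acc_a$-successor, so $\phi_0$ fails.

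For the first claim, let $\I$ be generated by $a(bc)^n$ and $\I'$ by $(bc)^n$. For the second, take a Turing machine $T$. Let $\I$ be generated by all words $(bc)^n$, together with those $a(bc)^n$ for which $T$ halts on the empty input within $n$ steps ($n\ge1$). Membership in $\I$ is decidable uniformly in $T$, and $\phi_0$ holds if and only if $T$ halts.
\end{proof}

The procedure of~\cite{SS} only needs to list the short words of $\I$, for which a membership algorithm suffices. Hence neither Lemma~31 nor Corollary~32 of~\cite{SS} carries over in full to the truthful semantics.

\section{Properties of truthful perspectives}

We write $u\sqsubseteq v$ if $u$ is a \emph{subword} of $v$, that is, if it arises from $v$ by deleting letters.

\begin{definition}
For $w,w'\in\Ag^{\ge2}$, let $w\preceq w'$ if $w=uyz$ and $w'=u'yz$ for agents $y,z$ and words $u\sqsubseteq u'$. The \emph{closure} of a perspective $\I$ is
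\[
\cl(\I):=\{w\in\Ag^{\ge2}\mid w\preceq w'\text{ for some }w'\in\I\}.
\]
We call $\I$ \emph{closed} if $\cl(\I)=\I$.
\end{definition}

Higman's lemma~\cite{Higman} says that $\sqsubseteq$ is a well-quasi-order on the words over a finite alphabet. Hence so is $\preceq$. It follows that every descending chain of closed perspectives is eventually constant. It also follows that a closed perspective is a regular language, since its complement in $\Ag^{\ge2}$ consists of the words above finitely many minimal ones.

An embedding of a reduced word into a word $w$ uses at most one letter from each block of equal letters, so it yields an embedding into $\red(w)$. Therefore, for arbitrary words $u,v$ and agents $y\neq z$,
\begin{equation}\label{eq:red}
u\sqsubseteq v\quad\text{implies}\quad\red(uyz)\preceq\red(vyz).
\end{equation}

\begin{lemma}\label{l:closure}
Let $\I$ be truthful and let $\J$ be closed.
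\begin{enumerate}
\item $\J$ is truthful, and $\cl(\I)_a=\I_a$.
\item $\J[u]$ is closed, and $u\sqsubseteq v$ implies $\J[v]\subseteq\J[u]$.
\item $\cl(\I)[a]=\cl(\I[a])$.
\end{enumerate}
\end{lemma}
\begin{proof}
A suffix of $w$ of length at least 2 is $\preceq w$. Also, $ab\preceq w$ means that $ab$ is a suffix of $w$. This gives the first claim. The second follows from~\eqref{eq:red}.

For the third, $\cl(\I)[a]$ is closed and contains $\I[a]$, so it contains $\cl(\I[a])$. Conversely, let $w\in\cl(\I)[a]$, say $\red(aw)\preceq w'\in\I$. Fix an embedding of $\red(aw)$ into $w'$ that matches their last two letters. Let $w''$ be the suffix of $w'$ that starts at the image of the first letter. Then $w''\in\I$ by truthfulness. As $w''$ begins with $a$, we get $w''\in\I[a]$. Finally, $w\preceq\red(aw)\preceq w''$.
\end{proof}

\begin{theorem}\label{th:equiv}
For truthful perspectives $\I$ and $\I'$, the following are equivalent in the truthful semantics.
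\begin{enumerate}
\item $\cl(\I)=\cl(\I')$.
\item In every structure and for all $\chi$ and $\rho$, the states $(\chi,\I,\rho)$ and $(\chi,\I',\rho)$ satisfy the same $\langCK$-formulas.
\item In $\B$, the states $(\chi_0,\I,o)$ and $(\chi_0,\I',o)$ satisfy the same $\lang$-formulas.
\end{enumerate}
In particular, every truthful perspective is equivalent to a regular one.
\end{theorem}
\begin{proof}
To see that 1 implies 2, relate two truthful states if they have the same assignment, the same history, and perspectives with the same closure. Suppose that $\cl(\I)=\cl(\I')$ and $(\chi,\I,\rho)\acc_a(\chi'',\I'',\rho'')$ with $\I''$ truthful. Lemma~\ref{l:closure} gives
\[
\I'[a]\subseteq\cl(\I')[a]=\cl(\I)[a]=\cl(\I[a])\subseteq\cl(\I''),
\]
as well as $\I'_a=\I_a$ and $\cl(\I'')_a=\I''_a$. Hence $(\chi,\I',\rho)\acc_a(\chi'',\cl(\I''),\rho'')$. Our relation is symmetric, so it is a bisimulation for every $\acc_a$ and thus for every $\acc_G^*$. It also respects atomic propositions and the step taken by $\X$. Therefore it preserves all formulas.

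Clearly 2 implies 3. To see that 3 implies 1, we show that $\K_{x_1}\cdots\K_{x_k}\kappa_{yz}$ holds at $(\chi,\I,o)$ if and only if $\red(x_1\cdots x_kyz)\in\cl(\I)$. For $k=0$, use Lemmas~\ref{l:test} and~\ref{l:closure}. For $k>0$, the first part allows us to assume that $\I$ is closed. Then $\I[x_1]$ is closed and is the least perspective of a $\acc_{x_1}$-successor. By induction, the formula holds if and only if $\red(x_2\cdots x_kyz)\in\I[x_1]$, which is the required condition.
\end{proof}

\begin{example}
Let $\Ag=\{a,b,c\}$. For an infinite set $S$ of positive integers, let $\I^S$ be generated by the words $a(bc)^n$ with $n\in S$. By Lemma~\ref{l:test}, these uncountably many perspectives are pairwise inequivalent in the unrestricted semantics. In the truthful semantics they are all equivalent.

Next, \cite{SS} models common knowledge of $a$'s strategy by requiring all words of $\Ag^{\ge2}$ that end in $a$. This set is the closure of the perspective generated by the words $(abc)^nba$ and $(cab)^nca$. The latter has the same effect, although it omits $aba$ and has only two words of each length $\ge2$.
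\end{example}

\section{Common knowledge}

For a closed perspective, the intersection defining $\J[G]$ is attained after finitely many steps.

\begin{lemma}\label{l:limit}
Let $\J$ be closed and let $G$ be a group. There is $u\in G^*$ such that $\J[v]=\J[G]$ whenever $u\sqsubseteq v\in G^*$. In particular, $\J[G]$ is closed and $\J[G][x]=\J[G]$ for all $x\in G$.
\end{lemma}
\begin{proof}
Let the word $g$ list the members of $G$. By Lemma~\ref{l:closure}, the sets $\J[g^n]$ form a descending chain of closed perspectives. Its intersection is $\J[G]$, since each word of $G^*$ is a subword of some $g^n$. So $\J[G]=\J[u]$ for some $u=g^n$. If $u\sqsubseteq v\in G^*$, then $\J[G]\subseteq\J[v]\subseteq\J[u]$. For the last claim, take $v=ux$.
\end{proof}

This allows us to describe reachability without mentioning intermediate perspectives. Fix a group $G$ and a state $Z=(\chi,\J,\rho)$ with $\J$ closed. Put
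\[
\M:=\J[G]\qquad\text{and}\qquad F:=\bigcap_{x\in G}\M_x .
\]
Thus $F$ consists of the agents whose strategies are common knowledge in $G$. We call histories $\eta$ and $\eta'$ \emph{linked} if there are $x\in G$ and an assignment $\xi$ that agrees with $\chi$ on $F$ such that $\eta\sim_x\eta'$ and both histories are consistent with $\xi$ for $\M_x$.

\begin{lemma}\label{l:reach}
For a truthful state $Z'=(\chi',\I',\rho')$, we have $Z\acc_G^*Z'$ if and only if
\begin{enumerate}
\item $Z$ is $a$-consistent for some $a\in G$, and $Z'$ is $b$-consistent for some $b\in G$;
\item $\M\subseteq\I'$;
\item $\chi$ and $\chi'$ agree on $F$; and
\item a possibly empty chain of links leads from $\rho$ to $\rho'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z=Z_0\acc_{x_1}\cdots\acc_{x_k}Z_k=Z'$ with $x_i\in G$ and $Z_i=(\chi^i,\I^i,\rho^i)$. Condition~1 is immediate. We have $\M\subseteq\I^0$, and inductively
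\[
\M=\M[x_i]\subseteq\I^{i-1}[x_i]\subseteq\I^i .
\]
This gives condition~2. It also shows that $\chi^{i-1}$ and $\chi^i$ agree on $\M_{x_i}\supseteq F$, which gives condition~3. Both $\rho^{i-1}$ and $\rho^i$ are then consistent with $\chi^i$ for $\M_{x_i}$, so they are linked.

Conversely, assume the four conditions. An \emph{$\eta$-state} is a state $(\xi,\M,\eta)$ such that $\xi$ fits $\eta$ and agrees with $\chi$ on $F$. We first claim:
\begin{equation}\label{eq:all}
\text{if one $\eta$-state is reachable from $Z$, then all $\eta$-states are.}
\end{equation}
Two $\eta$-states differ only in the strategies of agents $c\notin F$. Exchange these strategies one at a time. All intermediate states are $\eta$-states. The exchange for $c$ is a $\acc_x$-step for any $x\in G$ with $c\notin\M_x$, because $\M[x]=\M$. This proves~\eqref{eq:all}.

Since $Z$ is $a$-consistent, we can change $\chi$ outside $\J_a\supseteq F$ to an assignment $\xi$ that fits $\rho$. Then $Z\acc_a(\xi,\J[a],\rho)$. Keep $\xi$ and $\rho$, and follow the letters of the word $u$ from Lemma~\ref{l:limit}, always passing to the least permitted perspective. These perspectives are closed, and we arrive at $(\xi,\J[au],\rho)=(\xi,\M,\rho)$. So all $\rho$-states are reachable.

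Suppose that all $\eta$-states are reachable and that $x$ and $\xi$ link $\eta$ to $\eta'$. By changing $\xi$ outside $\M_x$, we obtain an assignment $\xi_1$ that fits $\eta$ and an assignment $\xi_2$ that fits $\eta'$. Then $(\xi_1,\M,\eta)\acc_x(\xi_2,\M,\eta')$ is a step from an $\eta$-state to an $\eta'$-state. By~\eqref{eq:all} and condition~4, all $\rho'$-states are therefore reachable.

Finally, change $\chi'$ outside $\I'_b\supseteq\M_b$ to an assignment $\xi'$ that fits $\rho'$. By condition~3, $(\xi',\M,\rho')$ is a $\rho'$-state. By conditions~1 and~2, $(\xi',\M,\rho')\acc_bZ'$.
\end{proof}

In \cite[Theorem~29]{SS}, common knowledge of a strategy is shown to be necessary in one consensus game. In the truthful semantics we get a counterpart for all structures: finitely many words never add to common knowledge.

\begin{corollary}
Let $\I$ be truthful and let $\chi$ fit $\rho$. The truth of $\CK_G\phi$ at $(\chi,\I,\rho)$ depends on $\I$ only through $\cl(\I)[G]$. If $\I$ is finite and $|G|\ge2$, then $\CK_G\phi$ holds at $(\chi,\I,\rho)$ if and only if it holds at $(\chi,\emptyset,\rho)$.
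\end{corollary}
\begin{proof}
Replace $\I$ by $\cl(\I)$. As $\chi$ fits $\rho$, the conditions of Lemma~\ref{l:reach} depend on this perspective only through $\M$. If $\I$ is finite, so is $\cl(\I)$. If $|G|\ge2$, then $G^*$ contains arbitrarily long reduced words. Together, these give $\M=\emptyset$.
\end{proof}

We now isolate the finite amount of information on which a formula depends.

\begin{definition}
A \emph{pattern} of length $k\ge0$ is a tuple $\pi=(G_1,\ldots,G_k;yz)$ of groups $G_i$ and distinct agents $y,z$. It denotes the perspective
\[
L_\pi:=\{\red(uyz)\mid u\in G_1^*\cdots G_k^*\}=\Ag^{\ge2}\cap G_1^*\cdots G_k^*\,yz .
\]
We write $G\pi$ for $(G,G_1,\ldots,G_k;yz)$, and we set $\theta_\pi:=\CK_{G_1}\cdots\CK_{G_k}\kappa_{yz}$.
\end{definition}

The two descriptions of $L_\pi$ agree, and $L_\pi$ is closed, because $G_1^*\cdots G_k^*$ is closed under subwords.

\begin{lemma}\label{l:pattern}
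Let $\J,\J'$ be closed and let $\I$ be truthful.
\begin{enumerate}
\item $L_\pi\subseteq\J[G]$ if and only if $L_{G\pi}\subseteq\J$.
\item If $L_\pi\subseteq\J\cup\J'$, then $L_\pi\subseteq\J$ or $L_\pi\subseteq\J'$.
\item In $\B$, the formula $\theta_\pi$ holds at $(\chi,\I,o)$ if and only if $L_\pi\subseteq\cl(\I)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim unfolds the definitions. For the second, suppose that $\red(u_1\cdots u_kyz)\notin\J$ and $\red(v_1\cdots v_kyz)\notin\J'$ with $u_i,v_i\in G_i^*$. By~\eqref{eq:red}, the word $\red(u_1v_1\cdots u_kv_kyz)\in L_\pi$ lies above both, so it is outside $\J\cup\J'$.

We prove the third claim by induction on the length, starting from Lemma~\ref{l:test}. By Theorem~\ref{th:equiv} we may assume that $\I$ is closed. By Lemma~\ref{l:reach}, all states $G$-reachable from $(\chi,\I,o)$ have a perspective containing $\I[G]$, and $(\chi,\I[G],o)$ is one of them. They all have the history $o$. So $\theta_{G\pi}$ holds if and only if $L_\pi\subseteq\I[G]$, and the first claim applies.
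\end{proof}

For closed $\J$, let $\tp_d(\J)$ be the set of patterns $\pi$ of length at most $d$ with $L_\pi\subseteq\J$. A \emph{$d$-type} is a set $S$ of patterns of length at most $d$ that contains every such pattern $\pi$ with $L_\pi\subseteq L_{\pi'}$ for some $\pi'\in S$. The next proof adapts the union of perspectives used in \cite[Lemma~31]{SS}.

\begin{lemma}\label{l:succ}
Let $\J$ be closed. The sets $\tp_d(\J')$ for closed $\J'\supseteq\J[G]$ are exactly the $d$-types that include $\{\pi\mid G\pi\in\tp_{d+1}(\J)\}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:pattern}, the set $\{\pi\mid G\pi\in\tp_{d+1}(\J)\}$ equals $\tp_d(\J[G])$. So every $\tp_d(\J')$ is a $d$-type including it. Conversely, let $S$ be such a $d$-type and put
\[
\J':=\J[G]\cup\bigcup_{\pi\in S}L_\pi .
\]
This perspective is closed, and $S\subseteq\tp_d(\J')$. If $\pi\in\tp_d(\J')$, then by Lemma~\ref{l:pattern} the set $L_\pi$ lies in one member of this finite union. Hence $\pi\in S$.
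\end{proof}

\begin{theorem}\label{th:types}
Let $\phi$ be an $\langCK$-formula with $\kd(\phi)\le d$. In the truthful semantics, its truth at $(\chi,\I,\rho)$ depends on $\I$ only through $\tp_d(\cl(\I))$. If $\phi$ is an $\lang$-formula, then it depends on $\I$ only through the words of length at most $d+2$ in $\cl(\I)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:equiv}, it suffices to compare closed perspectives $\J$ and $\tilde\J$ with $\tp_d(\J)=\tp_d(\tilde\J)$. We use induction on $\phi$ and read $\K_a$ as $\CK_{\{a\}}$. Only the case $\phi=\CK_G\psi$ needs an argument. Here $d\ge1$.

Suppose that $(\chi,\J,\rho)\acc_G^*(\chi',\J',\rho')$ and that $\psi$ fails at the latter state. By Theorem~\ref{th:equiv} and Lemma~\ref{l:reach}, we may replace $\J'$ by its closure. Lemma~\ref{l:succ} yields a closed $\tilde\J'\supseteq\tilde\J[G]$ with $\tp_{d-1}(\tilde\J')=\tp_{d-1}(\J')$. Conditions 1, 3 and 4 of Lemma~\ref{l:reach} involve the perspectives only through the sets $\J_x$, $\J[G]_x$ and $\J'_x$. These are determined by $\tp_1(\J)$ and $\tp_0(\J')$. Therefore $(\chi,\tilde\J,\rho)\acc_G^*(\chi',\tilde\J',\rho')$, and $\psi$ fails there by induction. The other direction is symmetric.

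If $\phi$ is an $\lang$-formula, then this argument and Lemma~\ref{l:succ} remain valid when all patterns are restricted to singleton groups. For such a pattern of length at most $d$, all words of $L_\pi$ have length at most $d+2$.
\end{proof}

\begin{corollary}
With two agents, the truth of an $\lang$-formula $\phi$ in the truthful semantics depends on $\I$ only through its words of length at most $\kd(\phi)+2$.
\end{corollary}
\begin{proof}
Over two letters, $w\preceq w'$ implies that $w$ is a suffix of $w'$. So every truthful perspective is closed.
\end{proof}

\section{Model checking}

An instance of the model checking problem consists of a structure $\CGS$, a state $(\chi,\I,\rho)$ and a formula $\phi$. The structure and the history are given explicitly, and the strategies in $\chi$ are given by deterministic finite automata with output. The perspective is given by a finite description and is promised to be truthful.

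\begin{lemma}\label{l:alg}
Given $\CGS$, $\chi$, $\rho$, an $\langCK$-formula $\phi$ and the set $\tp_{\kd(\phi)}(\cl(\I))$, an alternating machine can decide whether $\phi$ holds at $(\chi,\I,\rho)$. It needs time exponential in the size of $(\CGS,\chi,\rho,\phi)$ and linearly many alternations.
\end{lemma}
\begin{proof}
Let $H$ be the set of histories whose duration is at most that of $\rho$ plus $|\phi|$. Epistemic steps preserve duration, so the evaluation of $\phi$ stays in $H$. Both $H$ and the set of patterns of length at most $\kd(\phi)$ have at most exponential size.

The machine descends through $\phi$. It stores a history in $H$, the restriction of an assignment to $H$, and the $d$-type $S$ of a closed perspective, where $d$ bounds the depth of the current subformula. Atomic propositions, Boolean connectives and $\X$ are evaluated directly.

At $\CK_G\psi$, the machine branches over all restricted assignments, all histories of the current duration, and all sets $S'$ of patterns of length at most $d-1$. It branches universally, or existentially under negation. It retains the choices for which $S'$ is a $(d-1)$-type including $\{\pi\mid G\pi\in S\}$ and conditions 1, 3 and 4 of Lemma~\ref{l:reach} hold, and it continues with $\psi$. Restricted assignments that agree on $F$ extend to assignments that agree on $F$, whichever extension of the first one is given. So by Lemmas~\ref{l:reach} and~\ref{l:succ}, the retained choices represent exactly the reachable states with closed perspectives. As in the proof of Theorem~\ref{th:types}, these states suffice.

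The checks take deterministic exponential time. Being a type amounts to exponentially many inclusions $L_\pi\subseteq L_{\pi'}$ between automata of polynomial size. The sets of agents in Lemma~\ref{l:reach} are read off $S$ and $S'$. Histories $\eta,\eta'$ are linked through $x$ if and only if $\eta\sim_x\eta'$, both are consistent with the current assignment for $F$, and no agent of $\M_x$ acts differently in them immediately after a common prefix. Hence condition~4 is reachability in an explicitly constructed graph on $H$.
\end{proof}

It remains to compute the type. A \emph{full trio} is a class of finitely described languages, not all empty, that is effectively closed under rational transductions, the relations computed by nondeterministic finite transducers. It has \emph{computable downward closures} if from a description of $L$ one can compute a finite automaton for the set $L{\downarrow}$ of all subwords of words in $L$. Zetzsche~\cite{Zetzsche} proved that a full trio has computable downward closures if and only if its \emph{simultaneous unboundedness problem} is decidable. This problem asks, for distinct letters $e_1,\ldots,e_n$ and a language $L\subseteq e_1^*\cdots e_n^*$ of the class, whether $L{\downarrow}=e_1^*\cdots e_n^*$.

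\begin{theorem}\label{th:frontier}
Let $|\Ag|\ge3$ and let $\mathcal T$ be a full trio. Consider model checking in the truthful semantics with perspectives from $\mathcal T$.
\begin{enumerate}
\item It is decidable for $\lang$ if and only if emptiness is decidable for $\mathcal T$.
\item It is decidable for $\langCK$ if and only if $\mathcal T$ has computable downward closures.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $a,b,c$ be distinct agents.

1. A word $w$ lies in $\cl(\I)$ if and only if $\I$ meets the regular set $\{w'\mid w\preceq w'\}$. If emptiness is decidable, we can thus list the words of $\cl(\I)$ of length at most $\kd(\phi)+2$. They form a finite closed perspective, which can replace $\I$ by Theorem~\ref{th:types}. We compute its type and apply Lemma~\ref{l:alg}.

Conversely, let $L\subseteq\Sigma^*$ be in $\mathcal T$. Its image $\I$ under the transduction $\Sigma^*\times\{ab\}$ is truthful. The formula $\kappa_{ab}$ holds at $(\chi_0,\I,o)$ in $\B$ if and only if $L\neq\emptyset$.

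2. For $y\neq z$, the language $U_{yz}:=\{u\in\Ag^*\mid\red(uyz)\in\I\}$ is the image of $\I$ under a rational transduction. For $\pi=(G_1,\ldots,G_k;yz)$ we have
\begin{equation}\label{eq:down}
L_\pi\subseteq\cl(\I)\quad\text{if and only if}\quad G_1^*\cdots G_k^*\subseteq U_{yz}{\downarrow}.
\end{equation}
From right to left, use~\eqref{eq:red}. From left to right, let $\red(uyz)\preceq vyz\in\I$, and let $u'$ arise from $vy$ by repeating each letter $|u|+1$ times. Then $u\sqsubseteq u'$ and $\red(u'yz)=vyz$, so $u\in U_{yz}{\downarrow}$. If downward closures are computable, then \eqref{eq:down} lets us compute the type, and Lemma~\ref{l:alg} applies.

Conversely, let $L\subseteq e_1^*\cdots e_n^*$ be in $\mathcal T$, where $n\ge1$. Let $\I$ be generated by the words
\[
(ab)^{k_1+1}c\,(ab)^{k_2+1}c\cdots(ab)^{k_n+1}c\,a
\qquad\text{with } e_1^{k_1}\cdots e_n^{k_n}\in L .
\]
This is an image of $L$ under a rational transduction. Let
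\[
\pi:=(\{a,b\},\{c\},\{a,b\},\ldots,\{c\},\{a,b\};ca),
\]
with $n$ occurrences of $\{a,b\}$. The words $w_k:=((ab)^{k+1}c)^na$ lie in $L_\pi$, and each word of $L_\pi$ lies below one of them. Hence $L_\pi\subseteq\cl(\I)$ if and only if every $w_k$ lies below a generator of $\I$.

The word $w_k$ and each generator contain exactly $n$ letters $c$, and an embedding has to match these. So $w_k$ lies below a generator if and only if all its exponents satisfy $k_i\ge k$. By Lemma~\ref{l:pattern}, the formula $\theta_\pi$ therefore holds at $(\chi_0,\I,o)$ in $\B$ if and only if $L{\downarrow}=e_1^*\cdots e_n^*$. Zetzsche's theorem completes the proof.
\end{proof}

Downward closures are computable for context-free languages~\cite{vL} and for the languages of higher-order pushdown automata~\cite{HKO}. Thus $\langCK$ can be model checked for such perspectives. This is not possible in the unrestricted semantics.

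\begin{theorem}\label{th:cf}
Let $a,b,c$ be distinct agents. Given a context-free grammar for a truthful perspective $\I$, it is undecidable whether $\CK_\Ag\kappa_{ab}$ holds at $(\chi_0,\I,o)$ in $\B$ under the unrestricted semantics.
\end{theorem}
\begin{proof}
Universality of context-free languages over two letters is undecidable. Hence so is the question whether a context-free $L\subseteq\{ab,ac\}^*$ equals $\{ab,ac\}^*$. Let $\I$ consist of the words of $\Ag^{\ge2}$ that have no suffix $bc\,u\,ab$ with $u\in\{ab,ac\}^*\setminus L$. This perspective is truthful.

Put $R:=bc\,\{ab,ac\}^*ab$, which is a set of reduced words. Reading a word from the right in blocks of two letters shows that it has at most one suffix in $R$. Therefore
\[
\I=\Ag^{\ge2}\cap\bigl((\Ag^*\setminus\Ag^*R)\cup\Ag^*\,bc\,L\,ab\bigr),
\]
which is effectively context-free. By Lemma~\ref{l:test}, the formula holds if and only if $\I$ contains all reduced words ending in $ab$. This happens if and only if $L=\{ab,ac\}^*$.
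\end{proof}

\section{Complexity}

Let $a,b,c$ be distinct agents. For the lower bound, we turn their knowledge operators into quantifiers over strategies. Consider the auxiliary formulas
\[
\psi::=x^{(t)}\mid\bot\mid\psi\to\psi\mid\forall x\,\psi ,
\]
where $x\in\{a,b,c\}$ and $t\ge1$ is written in unary. They are evaluated at assignments of $\B$. We let $\chi\models x^{(t)}$ if $x$ plays $1$ in round $t$ of the play that $\chi$ produces from $o$. We let $\chi\models\forall x\,\psi$ if $\psi$ holds under every assignment that differs from $\chi$ at most at $x$. The quantifier $\exists x$ is defined dually.

Put $\hat a:=b$, $\hat b:=c$ and $\hat c:=a$. Let $\I^\circ$ consist of the words of $\Ag^{\ge2}$ that end in none of $ba$, $cb$, $ac$. Thus $\hat x$ knows every strategy except that of $x$. The perspective $\I^\circ$ is closed, and $\I^\circ[y]=\I^\circ$ for all agents $y$.

\begin{lemma}\label{l:quant}
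From an auxiliary formula $\psi$ one can compute in polynomial time an $\lang$-formula $\psi^*$ that, in either semantics, holds at $(\chi,\I^\circ,o)$ in $\B$ if and only if $\chi\models\psi$.
\end{lemma}
\begin{proof}
A successor state may have a larger perspective, in which $\K_{\hat x}$ no longer varies the strategy of $x$. We exclude such states by guards $\gamma(\psi)$. Define
\begin{align*}
\gamma(x^{(t)})&:=\top, & (x^{(t)})^*&:=\X^tp_x,\\
\gamma(\bot)&:=\top, & \bot^*&:=\bot,\\
\gamma(\psi_1\to\psi_2)&:=\gamma(\psi_1)\land\gamma(\psi_2), & (\psi_1\to\psi_2)^*&:=\psi_1^*\to\psi_2^*,\\
\gamma(\forall x\,\psi)&:=\lnot\kappa_{\hat xx}\land\lnot\K_{\hat x}\lnot\gamma(\psi), & (\forall x\,\psi)^*&:=\K_{\hat x}(\gamma(\psi)\to\psi^*).
\end{align*}
The guards have linear size, so $\psi^*$ has quadratic size. Fix a semantics and consider only perspectives admitted in it. By Lemma~\ref{l:test} and induction, the truth of $\gamma(\psi)$ at $(\chi,\I,o)$ does not depend on $\chi$, and $\I^\circ$ satisfies every guard.

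We show by induction on $\psi$ that if $\I\supseteq\I^\circ$ satisfies $\gamma(\psi)$, then $\psi^*$ holds at $(\chi,\I,o)$ if and only if $\chi\models\psi$. Only the case $\forall x\,\psi$ is not immediate. There the first conjunct of the guard gives $\I_{\hat x}=\Ag\setminus\{x\}$. So the $\acc_{\hat x}$-successors are the states $(\chi',\I',o)$ where $\chi'$ differs from $\chi$ at most at $x$ and $\I'\supseteq\I[\hat x]$. Every such $\I'$ contains $\I^\circ$. By the second conjunct, at least one of them satisfies $\gamma(\psi)$. By induction, $(\forall x\,\psi)^*$ therefore holds if and only if all these $\chi'$ satisfy $\psi$.
\end{proof}

As in lower bounds for Strategy Logic~\cite{MMPV}, we now store Boolean data in strategies. Since only three agents are available, two of them pass the data back and forth while the third compares their copies.

\begin{theorem}\label{th:complexity}
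Let $|\Ag|\ge3$.
\begin{enumerate}
\item In the truthful semantics, model checking $\langCK$ is in $\AEXP$ if the perspective is given by a context-free grammar. The same holds for each fixed truthful perspective, computable or not.
\item In both semantics, it is $\AEXP$-hard under polynomial-time reductions to decide whether an $\lang$-formula holds at $(\chi_0,\I^\circ,o)$ in $\B$.
\end{enumerate}
Hence, in the truthful semantics with context-free perspectives, model checking is $\AEXP$-complete for both $\lang$ and $\langCK$.
\end{theorem}
\begin{proof}
1. By Lemma~\ref{l:alg}, it suffices to decide~\eqref{eq:down} in exponential time. A grammar for $U_{yz}$ can be computed in polynomial time. The construction of \cite[Section~3]{BLS} turns a grammar of size $s$ into a nondeterministic automaton with $2^{O(s)}$ states for its downward closure, in exponential time. Let $N$ be the number of states, and let the word $g_i$ list $G_i$. Then $G_1^*\cdots G_k^*\subseteq U_{yz}{\downarrow}$ if and only if the automaton accepts $g_1^N\cdots g_k^N$. Indeed, for each $i$ an accepting run contains a loop that reads a positive power of $g_i$. These loops can be pumped, and the language is closed under subwords.

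A fixed truthful perspective can be replaced by its closure, which is regular.

2. Consider sentences
\[
Q_1f_1\cdots Q_mf_m\,\forall q_1\cdots\forall q_l\;\vartheta .
\]
Here $Q_i\in\{\exists,\forall\}$, the $q_j$ are Boolean variables, $f_i$ ranges over the Boolean functions of a specified set $Y_i\subseteq\{q_1,\ldots,q_l\}$, and $\vartheta$ is a Boolean combination of the $q_j$ and the $f_i(Y_i)$. Deciding their truth is $\AEXP$-complete \cite[Theorem~3.11]{HKLV}. Adding a dummy quantifier if necessary, we assume that $m$ is even. By Lemma~\ref{l:quant}, it suffices to construct an auxiliary formula that $\chi_0$ satisfies exactly if the sentence is true. Agents other than $a,b,c$ always play $0$ in what follows.

Let $n:=m+l$. For $s\in\{0,1\}^n$, let $\rho_s$ be the history of duration $n$ from $o$ in which $b$ plays $s$ and everybody else plays $0$. A strategy $\sigma$ is \emph{quiet} if it returns $0$ on all proper prefixes of all $\rho_s$.

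Given $i$ and a valuation of $Y_i$, their \emph{address} is the following $s\in\{0,1\}^n$. Among the first $m$ bits, only the $i$-th is $1$. Bit $m+j$ is the value of $q_j$ if $q_j\in Y_i$, and it is $0$ otherwise. A quiet strategy $\sigma$ \emph{stores} the function $f_i$ that maps each valuation to $\sigma(\rho_s)$, where $s$ is its address. Define
\begin{align*}
\mathsf{quiet}&:=\forall b\bigwedge_{t\le n}\bigl(\lnot a^{(t)}\land\lnot c^{(t)}\bigr),\\
\mathsf{copy}_i&:=\mathsf{quiet}\land\forall b\Bigl(\bigl(\textstyle\bigvee_{t<i}b^{(t)}\bigr)\to\bigl(a^{(n+1)}\leftrightarrow c^{(n+1)}\bigr)\Bigr),\\
\mathsf{fix}&:=\mathsf{quiet}\land\bigwedge_{j\le l}\bigl(\forall b\,a^{(n+j)}\lor\forall b\,\lnot a^{(n+j)}\bigr).
\end{align*}
Agent $b$ can play any $s$. So $\mathsf{quiet}$ holds if and only if the strategies of $a$ and $c$ are both quiet. The formula $\mathsf{copy}_i$ says in addition that they agree on every $\rho_s$ for which $s$ has a $1$ among its first $i-1$ bits. The formula $\mathsf{fix}$ says in addition that the actions of $a$ in rounds $n+1,\ldots,n+l$ do not depend on $b$'s strategy.

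Obtain $\vartheta'$ from $\vartheta$ by replacing each atom $q_j$ with $a^{(n+j)}$ and each atom $f_i(Y_i)$ with
\[
\exists b\Bigl(c^{(n+1)}\land b^{(i)}\land\bigwedge_{\substack{t\le m\\ t\neq i}}\lnot b^{(t)}
\land\bigwedge_{q_j\in Y_i}\bigl(b^{(m+j)}\leftrightarrow a^{(n+j)}\bigr)
\land\bigwedge_{q_j\notin Y_i}\lnot b^{(m+j)}\Bigr).
\]
Let $h_i:=a$ for odd $i$ and $h_i:=c$ for even $i$. Put $\psi_m:=\forall a(\mathsf{fix}\to\vartheta')$, and for $1\le i\le m$ put
\[
\psi_{i-1}:=
\begin{cases}
\exists h_i(\mathsf{copy}_i\land\psi_i)&\text{if }Q_i=\exists,\\
\forall h_i(\mathsf{copy}_i\to\psi_i)&\text{if }Q_i=\forall.
\end{cases}
\]
We show by downward induction on $i$ that if $\chi(h_i)$ is quiet and stores $f_1,\ldots,f_i$, then $\chi\models\psi_i$ if and only if these functions satisfy
\[
Q_{i+1}f_{i+1}\cdots Q_mf_m\,\forall q_1\cdots\forall q_l\;\vartheta .
\]

Let $i=m$, so that $h_i=c$. A strategy of $a$ satisfying $\mathsf{fix}$ determines a valuation of the $q_j$ that is unaffected by quantifying over $b$. Every valuation arises in this way, since $a$ can play $n$ zeros followed by the desired bits. The formula replacing $f_i(Y_i)$ makes $b$ play the corresponding address and reads the answer of $c$. So $\vartheta'$ has the value of $\vartheta$, and the claim holds.

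Now assume the claim for some $i\ge1$, and let $\chi(h_{i-1})$ be quiet and store $f_1,\ldots,f_{i-1}$. The strategies of $h_i$ satisfying $\mathsf{copy}_i$ are quiet and store the same $f_1,\ldots,f_{i-1}$. Every choice of $f_i$ is stored by one of them, because the addresses of $f_i$ begin with $i-1$ zeros. This gives the claim for $i-1$.

The strategy $\chi_0(c)$ is quiet. Hence $\chi_0\models\psi_0$ if and only if the sentence is true, and $\psi_0$ is computable in polynomial time.
\end{proof}

\section{Conclusion}

When all perspectives are required to be truthful, the length bound of~\cite{SS} survives for two agents and fails for three or more. Its role is taken over by the closure of the perspective, which determines all formulas and is determined by them. For at least three agents, this makes model checking with common knowledge over a full trio decidable exactly when downward closures are computable, and $\AEXP$-complete for context-free perspectives.

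Our lower bound needs three agents, and we leave open the exact complexity for two. We also do not know whether a finite invariant like that of Theorem~\ref{th:types} exists when common knowledge is replaced by arbitrary epistemic fixed points.

\end{document}
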